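# Pointing Once Is Enough: Avoiding Shortcuts through a Single Key Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2022) found that networks rely less on shortcuts when told about a small "key" part of the input that is known to be relevant. We determine what such supervision can achieve when the input is an unknown linear mixture of core features and shortcuts that are independent given the label. Almost every *single* linear measurement of the core identifies the whole core from one training environment, up to an independent Gaussian part. For any fixed sub-Gaussian core distribution, a spectral algorithm does this from $O(d)$ samples in dimension $d$ and approaches the minimax error over all shifts of the shortcuts. If the label is a function of the core, that error is zero, even when the shortcuts are perfect in training. For bounded inputs whose core varies within classes, we also prove a guarantee that is uniform over distributions and free of the dimension. There, order $B^2$ measurements is the threshold between exponential and polynomial sample complexity for competing with linear classifiers of norm $B$.

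## 1. Introduction

A learner that has only seen cows on grass has no reason to prefer the cow to the grass. It may settle on a *shortcut*, a rule that works in training and fails when the background changes (Geirhos et al., 2020). More labels of the same kind cannot help. A human teacher resolves the ambiguity by pointing, and does not need to outline the whole animal to do so.

Wen et al. (2022) turned this observation into a method. Their PrimeNet receives a *key input*, such as a foreground crop or the latest video frame, and passes a coarse prediction made from it to a second network that sees everything. In their experiments it beats both ordinary training and training on the key input alone. Their theorem, however, concerns the early, nearly linear behavior of a tangent kernel, and the key input plays no part in it. Two questions remain. *How little* pointing is enough? And *how much* of the remaining input can then be used without admitting the shortcut?

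We answer both when shortcuts are independent of the core given the label. One number per example is enough. Almost any linear measurement of the core will do, even one that is nearly useless for predicting the label. From it we recover exactly the part of the input that can be certified as safe. If the label is determined by the core, then it is determined by this part.

The algorithm reweights each class by the key and keeps the directions in which the covariance changes. Shortcuts cannot respond to this reweighting. The main step is the converse: two rounds of reweighting expose all non-Gaussian structure in the core, however high the order of the moments in which it first appears. Earlier guarantees for recovering the core subspace rest on several training environments, usually with Gaussian classes, while factoring a general distribution by moments costs a power of $d$ that grows with that order (Section 4).

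## 2. Preliminaries: Shortcuts and Key Inputs

Training examples are independent copies of $(X,Z)\in\mathbb R^d\times[q]$, and the label is $Y=y(Z)$. We call the values of $Z$ *classes*. Usually $Z=Y$, but Section 3.4 uses a finer $Z$. We write $P_E$ for the orthogonal projector onto a subspace $E$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

**Core and shortcut.** A subspace $E$ is a *factor* if $P_EX$ and $P_{E^\perp}X$ are independent given $Z$. The *core* is an unknown factor $\mathcal U$. Put $U=P_{\mathcal U}X$ and $S=X-U$. The *shortcut* $S$ may depend on the class in any way, and may determine it exactly. Appendix A.4 reduces general invertible mixing to this orthogonal form when the within-class covariance is nonsingular.

**Key input.** The learner knows a subspace $K\subseteq\mathcal U$. The case of most interest is a line $K=\mathbb R\theta$, for which the key input is the single number $\theta\cdot X$. A nonlinear summary of the core can be treated by appending it to $X$ as a coordinate.

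**Shifts.** Fix $\Gamma$ with $\mathbb E XX^\top\preceq\Gamma^2I$. Let $\mathcal Q(E)$ be the set of laws of $(X',Y')$ such that
$$(P_EX',Y')\overset{d}{=}(P_EX,Y),\qquad \mathbb E X'X'^\top\preceq\Gamma^2I .$$
The component outside $E$ may thus be chosen by an adversary who knows the core, the label and the classifier.

A classifier $h$ maps inputs to probability vectors over labels. Its error on the training distribution is $\mathrm{err}(h)=\mathbb E[1-h_Y(X)]$. Let $R_E(h)$ be the supremum of its error over $\mathcal Q(E)$, and let $R_E^*$ be the Bayes error of predicting $Y$ from $P_EX$. An oracle that knows the core achieves $R^*_{\mathcal U}$. Our learner only knows that the core is some factor containing $K$.

**Proposition 2.1.** *There is a smallest factor $M$ containing $K$, and*
$$\inf_h\ \sup_{\text{factors }E\supseteq K}R_E(h)=R_M^* .$$

*Proof.* Factors are closed under intersection by Lemma A.1. If $E\supseteq M$ then $\mathcal Q(E)\subseteq\mathcal Q(M)$, so the supremum is $R_M(h)$. The Bayes classifier based on $P_MX$ has error $R_M^*$ throughout $\mathcal Q(M)$. No classifier does better on the law of $(P_MX,Y)$, which belongs to $\mathcal Q(M)$. ∎

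Without a key, $M=\{0\}$ and nothing beats a constant prediction. We now ask how large $M$ is for a one-dimensional key, and how cheaply it can be found.

## 3. Method: Growing the Key Input

Section 3.1 gives the idea, Section 3.2 the algorithm, Section 3.3 the guarantees, and Section 3.4 two applications.

### 3.1. Motivation

A priming variable is a function of the input, so it does not change the Bayes classifier of the training distribution. A learner that approaches this classifier will still use the shortcut wherever it helps. We therefore use the key to select features before fitting the label.

Reweight class $z$ in proportion to $e^{t\cdot X}$. The resulting covariance and its change are
$$H_z(t)=\nabla_t^2\log\mathbb E[e^{t\cdot X}\mid Z=z],\qquad D_z(t)=H_z(t)-H_z(0).$$
If $t$ lies in the core, the law of the shortcut is unaffected, so the range of $D_z(t)$ lies in the core too. Each safe direction can thus reveal further safe directions.

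### 3.2. KeyTilt

The algorithm takes three independent samples of size $n$, a sub-Gaussian bound $\sigma$, a bound $r\ge\dim M$, and an integer $j$. Put $\eta=\sqrt{d/n}$. The threshold is $\tau=\sqrt\eta$ unless stated otherwise.

Let $\hat H_z(t)$ be the empirical covariance of class $z$ under weights proportional to $\min\{e^{t\cdot X_i},1/\eta\}$, and let $\hat D_z(t)=\hat H_z(t)-\hat H_z(0)$. For symmetric $A$, let $[A]_\tau$ be the projector onto the eigenvectors whose eigenvalues exceed $\tau$ in modulus. Put $\nu(v)=v/\sqrt{1+|v|^2}$. The vectors $g_0,g_{zi},g'_{zi}$ below are independent standard Gaussians.

1. **Tilt by the key.** Set $\hat t_0=\nu(P_Kg_0)$. From the first sample, compute $\hat\Pi_z=[\hat D_z(\hat t_0)]_\tau$ for each $z$.
2. **Tilt again.** For $z\in[q]$ and $i\in[r]$, set $\hat t_{zi}=\nu(P_Kg_{zi}+\hat\Pi_zg'_{zi})$. From the second sample, compute
$$\hat J=P_K+\sum_{z,i}\hat D_z(\hat t_{zi})^2 .$$
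3. **Add correlated directions.** Solve the linear equation
$$\hat Q=\hat J+\frac1{8q\sigma^4}\sum_z\hat H_z(0)\,\hat Q\,\hat H_z(0),$$
and set $\hat P=[\hat Q]_\tau$.
4. **Fit the label.** Choose $A\in\mathbb R^{r\times d}$ with $A^\top A=\hat P$. Return $\hat h=\hat f\circ A$, where $\hat f\in\mathcal F_j$ minimizes the error on the third sample.

Here $\mathcal F_j$ is a finite set of $j$-Lipschitz classifiers on $\mathbb R^r$ that approximates every such classifier within $1/j$ on the ball of radius $j$. It exists by the Arzelà–Ascoli theorem and does not depend on $d$. For fixed $r$, $q$ and $j$, the running time is polynomial in $n$ and $d$.

### 3.3. Theoretical Justification

Let $G$ be the largest factor inside $\mathcal U$ that is Gaussian, possibly degenerate, within every class. Lemma A.3 shows that it exists. Put $M_0=\mathcal U\cap G^\perp$.

**Theorem 3.1.** *Suppose that:*

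- **[A1]** *Every class has probability at least $p$, and $\mathbb E[e^{(v\cdot X)^2/\sigma^2}\mid Z]\le2$ for all unit vectors $v$.*
- **[A2]** *$\mathcal U$ is a factor, $K\subseteq\mathcal U$, and $\dim M\le r$.*

*There is a nonzero homogeneous polynomial $\pi$ on $\mathcal U$, determined by the law of $(U,Z)$, with the following properties. Call $K$ generic if it contains a vector $\theta$ with $\pi(\theta)\ne0$. Each statement about KeyTilt holds with probability at least $1-\delta$.*

- **[C1] Every key is safe.** *If $n\ge C_0d$, then $\operatorname{rank}\hat P\le r$ and $\|\hat PP_{M^\perp}\|\le C_0(d/n)^{1/4}$.*
- **[C2] A generic key is used optimally.** *If $K$ is generic and $n\ge Cd$, then*
$$\|\hat P-P_M\|\le C\sqrt{d/n}.$$
*For each $\varepsilon>0$ there are $j$ and $C_\varepsilon$ such that $n\ge C_\varepsilon d$ gives $R_{\mathcal U}(\hat h)\le R_M(\hat h)\le R_M^*+\varepsilon$.*
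- **[C3] A generic key matches the oracle.** *If $K$ is generic, then $M_0\subseteq M$. Moreover, $R_M^*=R_{\mathcal U}^*$ in each of these cases: $Y$ is a function of $U$; $G=\{0\}$; or $U$ is standard Gaussian on $\mathcal U$. In the last two cases, $R^*_{M_0}=R^*_{\mathcal U}$ as well.*
- **[C4] Small errors in the key cause no bias.** *Let $K$ be generic and fix $0<\tau\le c$. Run KeyTilt on any $\tilde K\subseteq\mathbb R^d$ with $\|P_{\tilde K}-P_K\|\le c\tau$, omitting $P_{\tilde K}$ from $\hat J$. If $n\ge Cd/\tau^2$, then $\|\hat P-P_{M_0}\|\le C\sqrt{d/n}$.*

*The constant $C_0$ depends only on $\sigma,p,r,\delta$. The constants $C,c$ may also depend on the law of $(P_MX,Z)$ and on the position of $K$ within $M$. The constants $j,C_\varepsilon$ may further depend on $\varepsilon$, $\Gamma$ and the label map. None depends on $d$ or otherwise on the law of the shortcut.*

The proof is in Appendix A.

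**Remark.** Almost every line in $\mathcal U$ is generic. Hence one generic measurement suffices to learn any deterministic concept with arbitrarily small error under every shift in $\mathcal Q(\mathcal U)$. In [C4] the key may lean into the shortcut, which addresses small amounts of the misspecification that Wen et al. name as the limitation of their method.

**Remark.** The Gaussian exception is necessary. If $X\mid Z=z$ is $N(m_z,I)$, every subspace is a factor and $M=K$, so by Proposition 2.1 no method improves on the key alone. The rate in [C2] is optimal as well. Take $X\sim N(0,I+\frac12(e_1v^\top+ve_1^\top))$ with a unit vector $v\perp e_1$, and $K=\mathbb Re_1$. Then $M=\operatorname{span}(e_1,v)$. Two such laws have divergence $O(|v-v'|^2)$, and the usual Fano argument gives error of order $\sqrt{d/n}$.

The constants in [C2] depend on the core distribution and on $\dim M$. For bounded inputs both dependences can be removed. Take $\Gamma=1$, and call a projector $\hat P$ *$\alpha$-accurate* if
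$$\|\hat PP_{\mathcal U^\perp}\|_F\le\alpha,\qquad\|(I-\hat P)\operatorname{Cov}(U)(I-\hat P)\|\le\alpha^2 .$$
Such a projector can be placed in front of a network of any depth.

**Proposition 3.2.** *Let $\mathcal N$ consist of the classifiers $x\mapsto\phi(Wx+b)$, where $\|W\|_F\le B$, $b$ is free, and $\phi$ ranges over any family of 1-Lipschitz classifiers. Let $\hat P$ be $\alpha$-accurate. If $h\in\mathcal N$ minimizes $\mathrm{err}(h\circ\hat P)$ up to $\varepsilon$, then*
$$R_{\mathcal U}(h\circ\hat P)\le\inf_{h'\in\mathcal N}\mathrm{err}(h'\circ P_{\mathcal U})+4\alpha B+\varepsilon .$$

**Theorem 3.3.** *Suppose that:*

- **[A3]** *$\mathcal U$ is a factor of any dimension, and $|X|\le1$.*
- **[A4]** *$\operatorname{Cov}(U)\preceq\kappa\,\mathbb E\operatorname{Cov}(U\mid Z)$, where $\kappa\ge1$.*

*Draw $g_1,\dots,g_k$ once, independently from $N(0,P_{\mathcal U})$. Each training example is annotated with the numbers $g_l\cdot X$. The learner need not see the vectors $g_l$. For $\alpha,\delta\in(0,\frac12)$ and absolute constants $C,c$:*

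- **[C5] One measurement suffices.** *If $k=1$ and $n\ge q\exp(C\kappa^4\delta^{-2}\alpha^{-8})$, one eigendecomposition gives an $\alpha$-accurate projector of rank at most $6\kappa/\alpha^2$, with probability at least $1-\delta$.*
- **[C6] Order $\alpha^{-2}$ measurements give polynomial cost.** *If $k\ge C(\kappa\alpha^{-2}+\log(1/\delta))$, then $n\ge Cq\kappa^4\delta^{-2}\alpha^{-10}$ samples give an $\alpha$-accurate projector with probability at least $1-\delta$.*
- **[C7] Fewer measurements force exponential cost.** *Let $B\ge C$, $k\le cB^2$ and $n\le e^{cB^2}$. For every learner, even one that sees the $g_l$, there is a binary task with $\kappa=11$ on which $\mathbb ER_{\mathcal U}(\hat h)\ge0.4$, although a clipped linear classifier of norm at most $B$ on the core has error below $0.03$.*

The proofs are in Appendix B. Assumption [A4] says that no linear core feature is an almost noiseless function of the class. Taking $\alpha=\varepsilon/B$, [C6] and [C7] place the threshold for polynomial sample complexity at $k=\Theta(B^2)$ for fixed accuracy and $\kappa$.

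### 3.4. Applying KeyTilt

**Classification.** Let $U$ be standard Gaussian, and let $Z=Y$ depend on $U$ through an $\ell$-dimensional subspace $\mathcal I$ by any rule, possibly noisy. Let $S$ be any sub-Gaussian function of the label and fresh noise. For a line $K=\mathbb R\theta$, the space $\mathcal I+K$ is a factor, so we may take $r=\ell+1$. The polynomial $\pi$ constructed in Appendix A depends only on $P_{\mathcal I}\theta$.

Fix this projection to be generic, however short it is relative to the unit vector $\theta$. Then $O(d)$ samples bring the error within $\varepsilon$ of the oracle under every shift, although the key alone may barely beat a constant prediction. This includes the parity of $\ell$ signs. Without a key, low-degree methods need about $d^{\ell/2}$ samples for that problem even when no shortcut is present (Damian et al., 2025).

**Imitation.** In the copycat problem (Wen et al., 2020), the observation history carries traces of earlier actions, and the imitator learns to repeat them. Suppose the scene $U_t$ is stationary and unaffected by actions, and the expert plays $Y_t=f(U_t)$ from a finite set. The imitator sees $X_t=U_t+S_t$, where $S_t\in\mathcal U^\perp$ is a bounded function of the previous $\ell$ actions and independent noise.

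With $Z=(Y_t,\dots,Y_{t-\ell})$, the core is a factor. Train on independent snapshots of demonstrations satisfying [A1], with a generic key. In closed loop, the law of $(X_t,f(U_t))$ lies in $\mathcal Q(\mathcal U)$ at every step, for a fixed $\Gamma$. By [C2] and [C3], the imitator disagrees with the expert with probability at most $\varepsilon$ at each step, whatever the horizon.

## 4. Related Work

**Shortcuts and invariant features.** Stochastic gradient descent can provably favor a shortcut over the core (LaBonte and Muthukumar, 2026). The usual remedy is to compare training environments (Arjovsky et al., 2019). In a linear model with Gaussian classes, invariant risk minimization needs more environments than there are spurious dimensions (Rosenfeld et al., 2021). Wang et al. (2022) and Chen et al. (2022) reduce this to two by subtracting class covariances, an operation that we borrow. Our supervision is different, so neither setting contains the other. We use one environment, allow general class distributions, and prove that the covariance differences reveal enough instead of assuming it.

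**Partial knowledge of the core.** Shah et al. (2022) build environments from one known causal parent, and Lin et al. (2022) infer them from auxiliary variables. Eastwood et al. (2023) use the same conditional independence to adapt unstable features from unlabeled test data. We use no test data, and we enlarge the set of features known to be stable.

**Independent subspaces.** Proposition 2.1 is a direct consequence of the structure studied in independent subspace analysis (Theis, 2006). Hessians of log-transforms are a standard tool there and in independent component analysis (Yeredor, 2000; Goyal et al., 2014). Using moments conditional on one variable within each class goes back to partial inverse regression (Chiaromonte et al., 2002). The closest algorithm is that of Vempala and Xiao (2011), which extends a partial basis of a factor using higher moments. Their general bound is $d^{O(r+m)}$, where $m$ is the moment order needed. Theorem 3.1 shows that one generic direction reduces the sample size to $O(d)$ for every $m$.

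**Random tilts.** Cornacchia et al. (2025) show that randomly shifted inputs make single-index models and juntas easy to learn. Tilting a Gaussian shifts it, so the example in Section 3.4 shares that mechanism. Lemma A.2 belongs with the classical study of vanishing Hessians (Gordan and Noether, 1876). That random tilts shrink covariances is familiar from stochastic localization (Eldan, 2020). The estimator in [C6] is a randomized range finder (Halko et al., 2011).

## 5. Conclusion and Discussion

**Summary:** A key input is worth exactly the smallest independent factor that contains it. For almost every scalar key, this factor is the whole core up to a Gaussian part. It determines every deterministic concept and can be learned from linearly many samples.

**Limitation:** We assume linear mixing, finitely many classes, and independence of core and shortcut given the class. The constants in [C2] and [C4] can be large near exceptional keys, and [C7] shows that some exponential cost is unavoidable for a single measurement. Our guarantees concern a spectral projection. They do not show that gradient training of PrimeNet finds it, and we report no experiments.

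## References

- Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Chen, Y., Rosenfeld, E., Sellke, M., Ma, T., and Risteski, A. Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS*, 2022.
- Chiaromonte, F., Cook, R. D., and Li, B. Sufficient dimension reduction in regressions with categorical predictors. *Annals of Statistics*, 30, 2002.
- Cornacchia, E., Mikulincer, D., and Mossel, E. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.
- Damian, A., Lee, J. D., and Bruna, J. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
- Eastwood, C., et al. Spuriosity didn't kill the classifier: Using invariant predictions to harness spurious features. arXiv:2307.09933, 2023.
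- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.
- Geirhos, R., et al. Shortcut learning in deep neural networks. *Nature Machine Intelligence*, 2, 2020.
- Gordan, P. and Noether, M. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Mathematische Annalen*, 10, 1876.
- Goyal, N., Vempala, S., and Xiao, Y. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 53, 2011.
- Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.
- LaBonte, T. and Muthukumar, V. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
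- Lin, Y., et al. ZIN: When and how to learn invariance without environment partition? arXiv:2203.05818, 2022.
- Rosenfeld, E., Ravikumar, P., and Risteski, A. The risks of invariant risk minimization. *ICLR*, 2021.
- Shah, A., Shanmugam, K., and Ahuja, K. Finding valid adjustments under non-ignorability with minimal DAG knowledge. *AISTATS*, 2022.
- Theis, F. J. Towards a general independent subspace analysis. *NIPS*, 2006.
- Vempala, S. and Xiao, Y. Structure from local optima: Factoring distributions and learning subspace juntas. arXiv:1108.3329, 2011.
- Wang, H., Si, H., Li, B., and Zhao, H. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.
- Wen, C., Lin, J., Darrell, T., Jayaraman, D., and Gao, Y. Fighting copycat agents in behavioral cloning from observation histories. *NeurIPS*, 2020.
- Wen, C., Qian, J., Lin, J., Teng, J., Jayaraman, D., and Gao, Y. Fighting fire with fire: Avoiding DNN shortcuts through priming. *ICML*, 2022.
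- Yakowitz, S. J. and Spragins, J. D. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 1968.
- Yeredor, A. Blind source separation via the second characteristic function. *Signal Processing*, 80, 2000.

## A. Proof of Theorem 3.1

### A.1. Notation

Put $\Sigma_z=H_z(0)$. By [A1], $\|\Sigma_z\|\le\sigma^2$ and $H_z$ is real analytic on $\mathbb R^d$. Let $\langle E\rangle$ be the smallest subspace that contains $E$ and is invariant under every $\Sigma_z$.

For $J\succeq0$, let $\mathcal G(J)$ solve $Q=J+(8q\sigma^4)^{-1}\sum_z\Sigma_zQ\Sigma_z$. Its Neumann series converges and has positive semidefinite terms, so
$$\operatorname{range}\mathcal G(J)=\langle\operatorname{range}J\rangle. \tag{1}$$

The *noiseless run* uses the algorithm's Gaussian vectors with exact matrices. It sets $t_0=\nu(P_Kg_0)$, lets $\Pi_z$ project onto the range of $D_z(t_0)$, and puts
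$$t_{zi}=\nu(P_Kg_{zi}+\Pi_zg'_{zi}),\qquad J_0=\sum_{z,i}D_z(t_{zi})^2 .$$

### A.2. Proof

Lemma A.3 analyzes the noiseless run, and Lemma A.4 compares Bayes errors. Let $\pi=\pi_1\pi_2$ be the product of their polynomials. These lemmas give [C3]. We derive the other statements using Propositions A.5–A.7. Constants may change from line to line.

We allow the algorithm to use a key $\tilde K$ with $\|P_{\tilde K}-P_K\|\le\rho<1$. In [C1] and [C2] we take $\rho\le C_0\eta$, which includes $\rho=0$ and is needed in Section A.4.

Each tilt is independent of the sample on which it is evaluated. By Proposition A.5 and a union bound, we may therefore assume that all estimated covariances have error at most $C_0\eta$. By Markov's inequality, we may also assume $|Lg|\le C_0\|L\|$ in each of the finitely many uses below, where $g$ is one of the Gaussian vectors and $L$ is independent of it and has rank at most $2r$. Since $\nu$ and $H_z$ are Lipschitz,
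$$\|\hat D_z(\hat t_0)-D_z(t_0)\|\le C_0(\eta+\rho). \tag{2}$$
For small $\eta$, the linear map in Step 3 has norm at most $1/2$. Subtracting the two fixed-point equations gives, for $\|J\|\le C_0$,
$$\|\hat Q-\mathcal G(J)\|\le2\|\hat J-J\|+C_0\eta. \tag{3}$$

**Proof of [C1].** By Lemma A.1, $D_z(t_0)$ has range in $M$. Proposition A.6 and (2) give $\operatorname{rank}\hat\Pi_z\le r$ and $\|P_{M^\perp}\hat\Pi_z\|\le C_0\sqrt\eta$. Hence $|P_{M^\perp}\hat t_{zi}|\le C_0\sqrt\eta$. By Lemma A.1 again,
$$D_z(\hat t_{zi})^2=D_z(P_M\hat t_{zi})^2+D_z(P_{M^\perp}\hat t_{zi})^2,$$
and the last term has norm at most $C_0\eta$. So $\hat J$ is within $C_0\eta$ of a positive semidefinite matrix with range in $M$. By (1) and (3), so is $\hat Q$. Proposition A.6 gives [C1].

**Proof of [C2].** By Lemma A.3, almost surely $\mathcal G(P_K+J_0)$ has range $M$ and $\mathcal G(J_0)$ has range $M_0$. Choose $\gamma>0$ so that, with probability at least $1-\delta/4$, all nonzero eigenvalues of these matrices and of the $D_z(t_0)$ have modulus at least $\gamma$. The noiseless run takes place inside $M$, so $\gamma$ has only the dependences allowed in the theorem.

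For small $\eta$ we have $C\eta\le\tau/2\le\gamma/4$. Proposition A.6 and (2) give $\|\hat\Pi_z-\Pi_z\|\le C\eta$, and hence $|\hat t_{zi}-t_{zi}|\le C\eta$. By (3),
$$\|\hat Q-\mathcal G(P_K+J_0)\|\le C\eta .$$
Proposition A.6 now gives $\|\hat P-P_M\|\le C\eta$.

Lipschitz functions are dense in $L^1$, so some Lipschitz classifier $h=h\circ P_M$ has error at most $R_M^*+\varepsilon/2$. If $j$ exceeds its Lipschitz constant, then
$$\mathrm{err}(h\circ\hat P)\le\mathrm{err}(h)+j\Gamma\sqrt r\,\|\hat P-P_M\|.$$
Apply Proposition A.7 with $E=M$, choosing first $j$ and then $n/d$ large.

**Proof of [C4].** Take $\tau\le\gamma/4$, with $\eta+\rho$ at most a sufficiently small multiple of $\tau$. As above, $|\hat t_{zi}-t_{zi}|\le C(\eta+\rho)$. Use exact matrices at the actual tilts to define
$$Q'=\mathcal G\Big(\sum_{z,i}D_z(\hat t_{zi})^2\Big).$$
Then $\|Q'-\mathcal G(J_0)\|\le\tau/2$. Because $M_0$ is a factor, it is *exactly* invariant under $Q'$, whatever the tilts are. The eigenvalues of $Q'$ are at least $\gamma/2\ge2\tau$ on $M_0$ and at most $\tau/2$ on $M_0^\perp$. Finally, (3) gives $\|\hat Q-Q'\|\le C_0\eta$, with no term in $\rho$. Proposition A.6 completes the proof. ∎

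### A.3. Lemmas and Auxiliary Propositions

**Lemma A.1 (Factors are invariant subspaces).** *A subspace $E$ is a factor if and only if it is invariant under every $H_z(t)$. In that case*
$$D_z(t)=D_z(P_Et)+D_z(P_{E^\perp}t),$$
*and the two terms have ranges in $E$ and $E^\perp$ respectively.*

*Proof.* Conditional independence holds exactly when each $\log\mathbb E[e^{t\cdot X}\mid Z=z]$ is the sum of a function of $P_Et$ and a function of $P_{E^\perp}t$. This is equivalent to the vanishing of the mixed block of its Hessian. Differentiating the sum gives the formula. ∎

One Hessian need not reveal all the variables on which a function depends. For example, $x_1u^2+x_2uv+x_3v^2$ depends on all five directions, although its Hessian is singular everywhere. The next lemma shows that a second round always suffices.

**Lemma A.2 (Two rounds reveal everything).** *Let $F$ be real analytic on a Euclidean space $E$, and let $\nabla^2F$ attain its maximal rank at $t_0$. Let $T$ be a subspace containing $t_0$ and the range of $\nabla^2F(t_0)$. Then*
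$$\sum_{t\in T}\operatorname{range}\nabla^2F(t)=\sum_{t\in E}\operatorname{range}\nabla^2F(t).$$

*Proof.* Let $R$ be the range of $\nabla^2F(t_0)$. The rank of $\nabla^2F$ is constant near $t_0$. By the constant rank theorem, $\nabla F$ maps a neighborhood of $t_0$ onto a submanifold $\mathcal Z$ of dimension $\dim R$.

A symmetric matrix is injective on its range. Hence the restriction of $\nabla F$ to $t_0+R$ is a local diffeomorphism to $\mathcal Z$ at $t_0$. Thus, for each $t\in E$ near $t_0$, there is $t'\in t_0+R\subseteq T$ with $\nabla F(t)=\nabla F(t')$.

Let $v$ be orthogonal to the left-hand side. Then $\nabla^2F\,v=0$ on $T$, so $v\cdot\nabla F$ is constant on $T$. By the previous paragraph it is constant near $t_0$ in $E$, and by analyticity it is constant on $E$. So $v$ is orthogonal to the right-hand side. ∎

**Lemma A.3 (The noiseless run).** *The largest Gaussian factor $G$ exists, and $M_0$ is a factor. There is a nonzero homogeneous polynomial $\pi_1$ on $\mathcal U$ such that, if $\pi_1$ does not vanish identically on $K$, then $M_0\subseteq M$ and almost surely*
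$$\operatorname{range}\mathcal G(J_0)=M_0,\qquad\operatorname{range}\mathcal G(P_K+J_0)=M .$$

*Proof.* Put $N_z=\sum_{t\in\mathcal U}\operatorname{range}D_z(t)$ and $N=\sum_zN_z\subseteq\mathcal U$.

**Step one.** Suppose $N\subseteq E\subseteq\mathcal U$ and $E=\langle E\rangle$. For $v\in E$ and any $t$,
$$H_z(t)v=\Sigma_zv+D_z(P_{\mathcal U}t)v\in E .$$
So $E$ is a factor. In particular, $\langle N\rangle$ and $\langle K+N\rangle$ are factors.

All $D_z(t)$ vanish on the factor $\mathcal U\cap\langle N\rangle^\perp$. Its log-moment generating functions are therefore quadratic, so it is Gaussian within each class. Conversely, any such Gaussian factor is orthogonal to $N$ and invariant under the $\Sigma_z$, and hence is orthogonal to $\langle N\rangle$. Thus $G$ exists and $M_0=\langle N\rangle$.

**Step two.** Let $k_z$ be the maximal rank of $D_z$ on $\mathcal U$. Let $f_z$ be the sum of the squares of its minors of order $k_z$, with $f_z=1$ if $k_z=0$. This is a nonzero analytic function on $\mathcal U$. Choose a nonzero homogeneous term of its Taylor series at $0$, and let $\pi_1$ be the product of these terms over $z$.

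If $\pi_1(\theta)\ne0$ for some $\theta\in K$, then no $f_z$ vanishes identically on $K$. Since $t_0$ has a density on $K$, almost surely every $D_z(t_0)$ has rank $k_z$.

**Step three.** Let $T_z=K+\operatorname{range}D_z(t_0)$. Apply Lemma A.2 on $\mathcal U$ to
$$F(t)=\log\mathbb E[e^{t\cdot X}\mid Z=z]-\tfrac12t^\top\Sigma_zt .$$
It shows that the ranges of $D_z(t)$, $t\in T_z$, span $N_z$. By Lemma A.1, $T_z\subseteq M$, and then $N_z\subseteq M$. Therefore $\langle K+N\rangle\subseteq M$, and equality holds by step one.

Given $t_0$, the tilts $t_{zi}$ are independent and have densities on $T_z$. Suppose the ranges at the first few of them do not span $N_z$. Choose a nonzero $v\in N_z$ orthogonal to those ranges. The analytic function $|D_z(t)v|^2$ is not identically zero on $T_z$, so the next tilt enlarges the span almost surely. As $\dim N_z\le r$, we obtain $\operatorname{range}J_0=N$. Now use (1). ∎

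**Lemma A.4 (Comparing Bayes errors).** *If $G=\{0\}$ or $U$ is standard Gaussian, then $R^*_{M_0}=R^*_{\mathcal U}$. There is also a nonzero homogeneous polynomial $\pi_2$ on $\mathcal U$ such that $R_M^*=0$ whenever $Y$ is a function of $U$, $M_0\subseteq M$, and $\pi_2(\theta)\ne0$ for some $\theta\in K$.*

*Proof.* In class $z$, the law of $U$ on $M_0\oplus G$ is a product $\mu_z\otimes\omega_z$, with $\omega_z$ Gaussian. The case $G=\{0\}$ is immediate. If $U$ is standard Gaussian, the $\omega_z$ are nondegenerate and their mixture is standard Gaussian. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), so all $\omega_z$ coincide. Then $P_GX$ is independent of $(P_{M_0}X,Z)$, which proves the first claim.

For the second, consider each ordered pair $(z,z')$ with $\operatorname{supp}\omega_{z'}\not\subseteq\operatorname{supp}\omega_z$. Let $L$ project onto $G\cap\ker\Sigma_z$. In class $z$, the vector $LX$ equals a constant $a$. In class $z'$, it is Gaussian and not almost surely equal to $a$. Thus
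$$\theta\mapsto\mathbb E[(\theta\cdot(LX-a))^2\mid Z=z']$$
is a nonzero quadratic form on $\mathcal U$. Let $\pi_2$ be the product of these forms, or $1$ if there are none.

Suppose $\pi_2(\theta)\ne0$. For each such pair, $\theta\cdot(LX-a)$ is zero in class $z$. In class $z'$ it is a Gaussian variable that is not identically zero, so it is nonzero almost surely. This variable is a function of $P_MX$. Indeed, $P_G\theta=\theta-P_{M_0}\theta$ lies in $M$, and $L$ acts on $G$ as a polynomial in $\Sigma_z$, so $L\theta\in M$.

Now let $y(z)\ne y(z')$. Then $\mu_z\otimes\omega_z$ and $\mu_{z'}\otimes\omega_{z'}$ are mutually singular. Hellinger affinity is multiplicative, so either $\mu_z,\mu_{z'}$ are singular or $\omega_z,\omega_{z'}$ are. In the second case their supports differ, since Gaussians with the same support are equivalent, and the previous paragraph applies to one ordering of the pair. In both cases, the laws of $P_MX$ in the two classes are singular. There are finitely many classes, so $R_M^*=0$. ∎

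**Proposition A.5 (Estimating tilted covariances).** *On $\{|t|\le2\}$, the map $H_z$ is bounded by $C_0$ and is $C_0$-Lipschitz in operator norm. For each fixed such $t$ and $n\ge C_0d$, we have $\|\hat H_z(t)-H_z(t)\|\le C_0\eta$ with probability at least $1-\delta$.*

*Proof.* Work in class $z$ and put $w=e^{t\cdot X}$. Jensen's inequality gives $\mathbb Ew\ge e^{-2\sigma}$, and [A1] gives $\mathbb Ew^4\le C_0$. By Cauchy–Schwarz, the tilted moments of order at most three in unit directions are bounded. The matrix $H_z$ and its derivative are the second and third central moments, which proves the first claim.

Let $\xi=\min\{w,1/\eta\}(v\cdot X)^a$, with $|v|=1$ and $a\in\{0,1,2\}$. Clipping changes its mean by at most $\eta\,\mathbb E[w^2|v\cdot X|^a]\le C_0\eta$. For $m\ge2$,
$$\mathbb E|\xi|^m\le\eta^{2-m}(\mathbb Ew^4)^{1/2}(\mathbb E|v\cdot X|^{2am})^{1/2}\le m!\,C_0^m\eta^{2-m}.$$
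The class has at least $pn/2$ examples with probability at least $1-\delta/2$. Bernstein's inequality then bounds the deviation of the empirical mean of $\xi$ by $C_0(\sqrt{x/n}+x/(\eta n))$, except with probability $2e^{-x}$.

Take $x=C_0d$ and a union bound over a $1/4$-net of the sphere of size $9^d$. The weighted moments of orders zero, one and two all have error at most $C_0\eta$. Dividing by the moment of order zero gives the result. ∎

**Proposition A.6 (Thresholding).** *Let $A,\hat A$ be symmetric with $\|\hat A-A\|\le e\le\tau/2$. Let $E$ be invariant under $A$, with $\|AP_{E^\perp}\|\le\tau/2$. Then $P=[\hat A]_\tau$ satisfies*
$$\operatorname{rank}P\le\dim E,\qquad\|P_{E^\perp}P\|\le2e/\tau .$$
*If all eigenvalues of $A$ on $E$ have modulus at least $\gamma\ge2\tau$, then $\|P-P_E\|\le2e/\gamma$.*

*Proof.* Weyl's inequality for singular values gives the rank bound. Let $x=\|P_{E^\perp}P\|$, and let $\lambda>\tau$ be the smallest modulus of a retained eigenvalue. The identity
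$$P_{E^\perp}P\hat A=AP_{E^\perp}P+P_{E^\perp}(\hat A-A)P$$
gives $\lambda x\le\tau x/2+e$, and so $x\le2e/\tau$. Under the last hypothesis, Weyl's inequality gives equal ranks and $\lambda\ge\gamma-\tau/2$. For projectors of equal rank, $\|P-P_E\|=x$, and $x\le e/(\gamma-\tau)\le2e/\gamma$. ∎

**Proposition A.7 (Fitting the label).** *Let $\operatorname{rank}\hat P\le r$. With probability at least $1-\delta$, for every subspace $E$ and every $j$-Lipschitz classifier $h$,*
$$R_E(\hat h)\le\mathrm{err}(h\circ\hat P)+\frac1j+\frac{r\Gamma^2}{j^2}+\sqrt{\frac{2\log(2|\mathcal F_j|/\delta)}n}+2j\Gamma\sqrt r\,\|\hat PP_{E^\perp}\| .$$

*Proof.* We have $h\circ\hat P=(h\circ A^\top)\circ A$, and $h\circ A^\top$ is $j$-Lipschitz. Also $\mathbb P(|AX|>j)\le r\Gamma^2/j^2$. The definition of $\mathcal F_j$ and Hoeffding's inequality therefore bound $\mathrm{err}(\hat h)$ by the first four terms.

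Under any law in $\mathcal Q(E)$, including the training law, projecting the input onto $E$ changes the error of $\hat h$ by at most $j\Gamma\sqrt r\,\|\hat PP_{E^\perp}\|$. After this projection, all these laws give the same error. ∎

### A.4. General Linear Mixing

Suppose $X$ is an unknown invertible linear image of a pair $(U,S)$ that is independent given $Z$, and the key consists of linear functionals of $X$ that depend only on $U$. Assume that $\Sigma=\mathbb E\operatorname{Cov}(X\mid Z)$ is nonsingular and that $X^\circ=\Sigma^{-1/2}X$ satisfies [A1].

The functionals of $X^\circ$ that depend only on $U$, and those that depend only on $S$, form complementary subspaces. They are uncorrelated given $Z$, and $\mathbb E\operatorname{Cov}(X^\circ\mid Z)=I$, so these subspaces are orthogonal. Thus $X^\circ$ has the form of Section 2.

Estimate $\Sigma$ from a separate sample and run KeyTilt on $\hat\Sigma^{-1/2}X=LX^\circ$. The matrix $(L^\top L)^{-1}$ is the empirical within-class covariance of $X^\circ$, so it is within $C_0\eta$ of $I$ with high probability. After absorbing an orthogonal matrix into $X^\circ$, we have $\|L-I\|\le C_0\eta$.

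The estimated matrices become $L\hat H^\circ_z(L^\top t)L^\top$, which are within $C_0\eta$ of $H_z^\circ(t)$ by Proposition A.5. The key moves by $\rho\le C_0\eta$, and the map in Step 4 changes by $\|AL-A\|\le C_0\eta$. The proof in Section A.2 therefore applies, with subspaces and $\Gamma$ measured in whitened coordinates.

## B. Proofs of Proposition 3.2 and Theorem 3.3

### B.1. Proof of Proposition 3.2

Given $h'(x)=\phi(Wx+b)$, put $b'=b+W(I-\hat P)\mathbb EU$. Then
$$(W\hat PX+b')-(WU+b)=W\hat PS-W(I-\hat P)(U-\mathbb EU).$$
Each term on the right has expected norm at most $\alpha B$. Hence $\mathrm{err}(h\circ\hat P)\le\mathrm{err}(h'\circ P_{\mathcal U})+2\alpha B+\varepsilon$. Under any law in $\mathcal Q(\mathcal U)$, deleting the shortcut changes the error of $h\circ\hat P$ by at most $\alpha B$. So $R_{\mathcal U}(h\circ\hat P)\le\mathrm{err}(h\circ\hat P)+2\alpha B$. ∎

### B.2. Proof of Theorem 3.3

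Put $p_z=\mathbb P(Z=z)$, $V=\mathbb E\operatorname{Cov}(U\mid Z)$ and $\tau=\alpha^2/(3\kappa)$. Note that $\operatorname{tr}V\le1$. By [A4], a projector is $\alpha$-accurate if
$$\|\hat PP_{\mathcal U^\perp}\|_F\le\alpha,\qquad\|(I-\hat P)V(I-\hat P)\|\le3\tau. \tag{4}$$

We use one observation twice. Let $A$ be symmetric with range in $\mathcal U$, and let $\hat P$ project onto the eigenvectors of a symmetric $\hat A$ with eigenvalues above $\lambda>0$. Since $\hat A\hat PP_{\mathcal U^\perp}=\hat P(\hat A-A)P_{\mathcal U^\perp}$,
$$\|\hat PP_{\mathcal U^\perp}\|_F\le\|\hat A-A\|_F/\lambda. \tag{5}$$

**Proof of [C5].** Write $g=g_1$ and $s=2/(\delta\tau^2)$. Let $H_z^U$ be the covariance of $U$ in class $z$ under weights $e^{sg\cdot U}$, and put $H=\sum_zp_zH_z^U\succeq0$. By conditional independence, the pooled drop in the covariance of $X$ is
$$D:=-\sum_zp_zD_z(sg)=V-H .$$

*Step one: the positive part of $D$ is close to $V$.* Let $m(g)$ be the tilted mean of $U$ in class $z$, so that $|m(g)|\le1$. Its Jacobian is $sH_z^U$. For a unit vector $v\in\mathcal U$, Gaussian integration by parts gives
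$$s\,\mathbb E[v^\top H_z^Uv]=\mathbb E[(g\cdot v)(m(g)\cdot v)]\le1 .$$
Thus $\mathbb E\operatorname{tr}(VH)\le1/s$. Write $D=D_+-D_-$ for the positive and negative parts. Since $V-D_+=H-D_-$ and $D_+D_-=0$,
$$\|V-D_+\|_F^2=\operatorname{tr}(VH)-\operatorname{tr}(VD_-)-\operatorname{tr}(D_+H)\le\operatorname{tr}(VH).$$
By Markov's inequality, $\|V-D_+\|_F\le\tau$ with probability at least $1-\delta/2$.

*Step two: estimating $D$.* Let $\hat D$ be the plug-in estimate, with empirical class frequencies and unclipped weights. It uses $g$ only through the annotations. In class $z$, Jensen's inequality gives
$$w:=\frac{e^{sg\cdot U}}{\mathbb E[e^{sg\cdot U}\mid Z=z,g]}\le e^{sg\cdot(U-\mathbb E[U\mid Z=z])}.$$
Averaging over $g$ as well as $U$ gives $\mathbb Ew^2\le e^{8s^2}$.

Take $f=X$ or $f=XX^\top$, which has Euclidean or Frobenius norm at most $1$. Let bars denote averages over the $n_z$ examples of the class. The self-normalized estimate satisfies
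$$\big|\overline{wf}/\bar w-\mathbb E[wf\mid g]\big|\le\big|\overline{wf}-\mathbb E[wf\mid g]\big|+|\bar w-1|,$$
and the right side has mean at most $2e^{4s^2}/\sqrt{n_z}$. Both $\sum_z\sqrt{n_z}/n$ and $\sum_z\mathbb E|n_z/n-p_z|$ are at most $\sqrt{q/n}$. Hence
$$\mathbb E\|\hat D-D\|_F\le Ce^{4s^2}\sqrt{q/n}.$$
For the stated $n$, we get $\|\hat D-D\|_F\le\alpha\tau/2$ with probability at least $1-\delta/2$.

*Step three: thresholding.* Let $\hat P$ retain the eigenvalues of $\hat D$ above $\tau$. The first part of (4) follows from (5). Taking the positive part is projection onto a convex cone, so it is nonexpansive in Frobenius norm. Thus $\|V-\hat D_+\|\le2\tau$. Since $\|(I-\hat P)\hat D_+\|\le\tau$, the second part of (4) follows.

Finally, $V\succeq D$, so $V$ has at least $\operatorname{rank}\hat P$ eigenvalues above $\tau/2$. This gives $\operatorname{rank}\hat P\le2/\tau=6\kappa/\alpha^2$. ∎

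**Proof of [C6].** The pooled within-class covariance of $X$ with $g_l\cdot X$ is $a_l=Vg_l$. Put $F=k^{-1}\sum_la_la_l^\top$, and define $\hat a_l$ and $\hat F$ empirically.

Let $\Sigma$ and $\hat\Sigma$ be the true and empirical pooled covariances of $X$. Then $\hat a_l-a_l=(\hat\Sigma-\Sigma)g_l$, and $|X|\le1$ gives
$$\mathbb E|\hat a_l-a_l|^2\le\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le Cq/n .$$
Also $\mathbb E|a_l|^2\le1$. So $\mathbb E\|\hat F-F\|_F\le C\sqrt{q/n}$, and for the stated $n$ we have $\|\hat F-F\|_F\le\alpha\tau^2$ with probability at least $1-\delta/2$.

We use the following consequence of Koltchinskii and Lounici (2017). If $\Lambda\preceq I$ and $k\ge C(\operatorname{tr}\Lambda+\log(1/\delta))$, the empirical second moment of $k$ independent $N(0,\Lambda)$ vectors is within $1/2$ of $\Lambda$ in operator norm, with probability at least $1-\delta/2$.

Apply this to the vectors $(V+\tau I)^{-1/2}V^{1/2}g_l$, for which $\Lambda=V(V+\tau I)^{-1}$ has trace at most $1/\tau$. Conjugating by $V^{1/2}(V+\tau I)^{1/2}$ gives
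$$F\succeq\tfrac12(V^2-\tau V).$$
Let $\hat P$ retain the eigenvalues of $\hat F$ above $\tau^2$. Then (5) gives the first part of (4). A unit vector $v\in\ker\hat P$ has $v^\top Fv\le2\tau^2$. So $x=v^\top Vv$ satisfies $x^2\le v^\top V^2v\le4\tau^2+\tau x$, and hence $x\le3\tau$. ∎

**Proof of [C7].** Let $r=\lfloor B^2/9\rfloor$ and $d=2r$. Choose $\mathcal U$ uniformly among $r$-dimensional subspaces. Choose independent uniform unit vectors $a\in\mathcal U$ and $b\in\mathcal U^\perp$. Let $Z=Y$ be a uniform sign, and define the training and test inputs by
$$X=\frac{3Y(a+b)+\xi+\xi'}{3\sqrt r},\qquad X'=\frac{3Y(a-b)+\xi+\xi'}{3\sqrt r}.$$
Here $\xi$ and $\xi'$ are independent standard Gaussians on $\mathcal U$ and $\mathcal U^\perp$, each replaced by $0$ if its norm exceeds $2\sqrt r$.

For large $r$, [A3] and [A4] hold with $\kappa=11$, and the test law lies in $\mathcal Q(\mathcal U)$. Predict $+1$ with probability $(1+3\sqrt r\,a\cdot x)/2$, clipped to $[0,1]$. This classifier uses only the core, and its error is at most $\mathbb P(N(0,1)<-2)<0.03$.

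Let $k\le r/1000$ and $n\le e^{r/4}$. Removing the truncation changes the joint law of the training sample and one test point by at most $2(n+1)e^{-r/2}=o(1)$ in total variation. After this change, the training law depends only on $a+b$. So the learner's output is a randomized function of $\mathcal O=(a+b,g_1,\dots,g_k)$.

Let $E$ be the span of these vectors, and put $v=a-b$. By rotation invariance, given $\mathcal O$ and $P_Ev$, the vector $v_\perp=P_{E^\perp}v$ is uniform on a sphere of radius at most $\sqrt2$ in a space of dimension at least $r$. With $v'_\perp$ a conditionally independent copy, the mixture of the laws $N(\pm3v_\perp,I)$, for either fixed sign, has $\chi^2$-divergence
$$\mathbb Ee^{9v_\perp\cdot v'_\perp}-1\le e^{162/r}-1=o(1)$$
from $N(0,I)$. Up to $o(1)$, only the component of the test input in $E$ is therefore informative. The conditional expected test error is at least
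$$\mathbb P\big(N(0,1)>3|P_Ev|\big)-o(1)\ge\tfrac12-1.2\,|P_Ev|-o(1).$$

It remains to bound $|P_Ev|$. Let $u$ be the projection of $a$ onto $\operatorname{span}(g_1,\dots,g_k)$, so that $\mathbb E|u|^2=k/r$. The space $E$ is the orthogonal sum of this span and the line through $a+b-u$. We have $v\cdot(a+b-u)=-|u|^2$ and $|a+b-u|\ge1$. Hence $|P_Ev|^2\le|u|^2+|u|^4\le2|u|^2$.

The expected test error is thus at least $\frac12-1.2\sqrt{2k/r}-o(1)$, which exceeds $0.4$ for large $B$. This is an average over $(\mathcal U,a,b)$, so the bound holds for some fixed task. ∎
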